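# Z-tensors and complementarity problems: a proof from the definitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Z-tensor is a multidimensional array with no positive entry off its diagonal. Gowda, Luo, Qi and Xiu proved that nine conditions on such a tensor are equivalent, among them the solvability of all its complementarity problems and the strong M-tensor property. Their proof uses topological degree and the Perron–Frobenius and Collatz–Wielandt theorems for tensors. We prove the full theorem without these tools, using one triangle inequality and two minimizations. The Perron–Frobenius theorem for nonnegative tensors then follows as a corollary.

## 1. Introduction

Let $\mathcal A=[a_{i_1i_2\cdots i_m}]$ be a real tensor of order $m\ge2$ and dimension $n$. It determines a map $F(x)=\mathcal Ax^{m-1}$, homogeneous of degree $m-1$, with components
$$F_i(x)=\sum_{i_2,\dots,i_m=1}^n a_{i\,i_2\cdots i_m}\,x_{i_2}\cdots x_{i_m}.$$
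For $q\in\mathbb R^n$, the *tensor complementarity problem* TCP$(\mathcal A,q)$ asks for a vector $x$ with
$$x\ge0,\qquad F(x)+q\ge0,\qquad \langle x,F(x)+q\rangle=0.$$
Following Song and Qi [12], we call $\mathcal A$ a *Q-tensor* if this problem is solvable for every $q$.

Gowda, Luo, Qi and Xiu [7, Theorem 4.3] characterized the Q-property of a Z-tensor in eight further ways. Some of their conditions concern eigenvalues, some concern signs, and one is the *S-property*: $F(d)>0$ for some $d>0$. Their proof obtains solutions from a degree computation. It treats the spectral conditions with the Perron–Frobenius and Collatz–Wielandt theorems of Yang and Yang [15], together with a passage to principal subtensors.

Parts of the theorem have other proofs. Luo, Qi and Xiu [10] derive solvability from feasibility through least elements, and Guo [8] gives a short proof by monotone iteration for the equation $F(x)=q$ with $q\ge0$. To apply these results to strong M-tensors, both papers cite Ding, Qi and Wei [4, Theorem 3] for the existence of $d$. That result is proved by splitting a nonnegative tensor into weakly irreducible blocks and applying a Perron–Frobenius theorem to each. One can instead perturb to a positive tensor and pass to a limit, but this needs the Perron–Frobenius theorem of [1], which rests on Brouwer's theorem. Every proof of the full equivalence known to us thus imports a theorem on the existence of nonlinear eigenvectors.

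We show that no such theorem is needed, because the elementary argument that solves the complementarity problem also produces $d$. We apply that argument to the shifts $\mathcal A+t\mathcal I$, where $\mathcal I$ is the identity tensor. We then take the least $t\ge0$ for which some point of the unit simplex is mapped to a constant nonnegative vector. That point is either an eigenvector with a nonpositive eigenvalue or the required $d$. The only existence theorem used is that a continuous function on a nonempty compact set has a minimum. The ingredients have classical sources, which are credited in the remarks after the proofs.

Section 2 fixes notation and proves one inequality. Section 3 contains the two minimizations. The theorem is stated and proved in Section 4, and Section 5 records three consequences.

## 2. Preliminaries

Inequalities between vectors are read componentwise, $e$ is the vector of ones, and $x^{[m-1]}$ has components $x_i^{m-1}$. The *diagonal* entries of a tensor are those whose indices all coincide. The tensor $\mathcal I$ has ones on the diagonal and zeros elsewhere, so $\mathcal Ix^{m-1}=x^{[m-1]}$.

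The spectrum $\sigma(\mathcal A)$ consists of the $\lambda\in\mathbb C$ for which $\mathcal Az^{m-1}=\lambda z^{[m-1]}$ has a nonzero solution $z\in\mathbb C^n$. We put
$$\rho(\mathcal A)=\max_{\lambda\in\sigma(\mathcal A)}|\lambda|,\qquad \mu(\mathcal A)=\min_{\lambda\in\sigma(\mathcal A)}\operatorname{Re}\lambda .$$

A *Z-tensor* is a tensor of the form $\mathcal A=r\mathcal I-\mathcal B$, where $r\in\mathbb R$ and $\mathcal B$ has nonnegative entries. It is a *strong M-tensor* if it has such a representation with $r>\rho(\mathcal B)$. For a Z-tensor, the formula $F_j(x)=rx_j^{m-1}-(\mathcal Bx^{m-1})_j$ gives two facts on the orthant $x\ge0$:

- **(Z1)** Lowering $x_i$ does not lower $F_j(x)$ for any $j\ne i$.
- **(Z2)** If $x_i=0$, then $F_i(x)\le0$.

We call $\mathcal A$ an *S-tensor* if $F(d)>0$ for some $d>0$. For a Z-tensor it suffices to find $d\ge0$ with $F(d)>0$, since (Z2) then forces $d>0$.

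**Proposition 2.1.** *Let $\mathcal A=r\mathcal I-\mathcal B$ be an S-tensor, with $\mathcal B$ nonnegative. There is a number $s<r$ such that every nonzero $z\in\mathbb C^n$ has an index $i$ with*
$$z_i\neq0\qquad\text{and}\qquad |(\mathcal Bz^{m-1})_i|\le s\,|z_i|^{m-1}.$$

*Proof.* Take $d>0$ with $F(d)>0$. Then $s:=\max_j(\mathcal Bd^{m-1})_j/d_j^{m-1}$ is less than $r$. Let $\tau:=\max_j|z_j|/d_j>0$ be attained at $i$. Since $|z_j|\le\tau d_j$ for all $j$,
$$|(\mathcal Bz^{m-1})_i|\le\tau^{m-1}(\mathcal Bd^{m-1})_i\le s\,(\tau d_i)^{m-1}=s\,|z_i|^{m-1}.\qquad\square$$

**Remark.** This is the familiar largest-component estimate behind the bounds of Gershgorin and Collatz; for tensors, compare [15, Lemma 5.3].

## 3. Q-tensors and S-tensors

The first minimization turns the S-property into solvability.

**Proposition 3.1.** *Let $\mathcal A$ be a Z-tensor and an S-tensor. For every $q\in\mathbb R^n$, TCP$(\mathcal A,q)$ has a solution $x$. If $q\le0$, this solution satisfies $F(x)+q=0$.*

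*Proof.* Take $d>0$ with $F(d)>0$. The set $X=\{x\ge0:F(x)+q\ge0\}$ is closed and contains all large multiples of $d$. The function $x_1+\dots+x_n$ has compact sublevel sets in $X$, so it has a minimizer $x\in X$.

Let $i$ be any index with $F_i(x)+q_i>0$. If $x_i>0$, lower $x_i$ slightly. The $i$th inequality survives by continuity and the others by (Z1), which contradicts minimality. Hence $x_i=0$ for every such $i$, and $x$ solves TCP$(\mathcal A,q)$.

By (Z2), such an index also has $q_i>-F_i(x)\ge0$. So there is no such index when $q\le0$. $\square$

The second minimization produces the S-property.

**Theorem 3.2.** *Let $\mathcal A$ be a Z-tensor such that*
$$t\ge0,\quad x\ge0,\quad(\mathcal A+t\mathcal I)x^{m-1}=0\quad\Longrightarrow\quad x=0.\tag{N}$$
*Then $\mathcal A$ is an S-tensor.*

*Proof.* Let $\Delta=\{x\ge0:\sum_ix_i=1\}$, and consider the closed set
$$K=\{(t,x)\in[0,\infty)\times\Delta:\ \text{the components of }(\mathcal A+t\mathcal I)x^{m-1}\text{ are equal and nonnegative}\}.$$
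We first note:

$(*)$ If $t\ge0$ and $\mathcal A+t\mathcal I$ is an S-tensor, then $(t,x)\in K$ for some $x$.

Indeed, Proposition 3.1, applied to the Z-tensor $\mathcal A+t\mathcal I$ and $q=-e$, gives $y\ge0$ with $(\mathcal A+t\mathcal I)y^{m-1}=e$. Then $y\neq0$, and $x=y/\sum_iy_i$ will do.

For large $t$ we have $(\mathcal A+t\mathcal I)e^{m-1}=F(e)+te>0$, so $K$ is nonempty by $(*)$. Since $\Delta$ is compact, $K$ contains a pair $(t,x)$ with least $t$. The equal components of $(\mathcal A+t\mathcal I)x^{m-1}$ are nonzero by (N), so
$$(\mathcal A+t\mathcal I)x^{m-1}>0.$$
If $t>0$, this inequality persists when $t$ is lowered slightly, and then $(*)$ contradicts minimality. Hence $t=0$ and $F(x)>0$. $\square$

**Remarks.** Proposition 3.1 is known. It comes from the least element theory of Cottle and Veinott [2] and Tamir [14], and its tensor form is in [10, Corollaries 1 and 2]. We need only a minimizer, so we do not have to show that it is a least element.

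The idea of lowering a shift until solvability is lost is also classical. For matrices, Nikaido [11] obtains the Frobenius root in this way from the solvability of Leontief systems. For nonlinear Perron–Frobenius theory, including approaches that avoid topological fixed point theorems, see [5, 6] and the references there. Our contribution is to combine the shift idea with Proposition 3.1 through the set $K$, and to observe that this suffices for the whole theorem. Requiring equal components keeps $K$ closed while leaving only two possibilities for the image of $x$: it is zero or it is strictly positive.

## 4. Z-tensors; the equivalence theorem

The following is Theorem 4.3 of [7], with the same labels. In (ii), $x$ may range over either $\mathbb R^n$ or $\mathbb C^n$; the proof covers both readings.

**Theorem 4.1.** *Let $\mathcal A=r\mathcal I-\mathcal B$ with $r\in\mathbb R$ and $\mathcal B$ nonnegative. The following nine conditions are equivalent to one another and to* (N).

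- **(a)** *$\mathcal A$ is a Q-tensor.*
- **(b)** *The equation $F(x)=q$ has a solution $x\ge0$ whenever $q\ge0$.*
- **(c)** *$\mathcal A$ is an S-tensor.*
- **(d)** *$r>\rho(\mathcal B)$.*
- **(e)** *Every nonzero $x\ge0$ has an index $i$ with $x_iF_i(x)>0$.*
- **(f)** *The solution set of TCP$(\mathcal A,q)$ is $\{0\}$ whenever $q\ge0$.*
- **(i)** *$\mu(\mathcal A)>0$.*
- **(ii)** *For each $\varepsilon\ge0$, the equation $(\mathcal A+\varepsilon\mathcal I)x^{m-1}=0$ has only the zero solution.*
- **(iii)** *$\mathcal A+\mathcal D$ is a strong M-tensor for every nonnegative diagonal tensor $\mathcal D$ of the same order and dimension.*

*Proof.* (c) ⇒ (a), (b): Apply Proposition 3.1 to $q$ and to $-q$, respectively.

(a) or (b) ⇒ (c): Take $q=-e$ in (a), or $q=e$ in (b). Either gives $x\ge0$ with $F(x)\ge e$.

(c) ⇒ (d), (iii): Proposition 2.1, applied to an eigenvector of $\mathcal B$ with eigenvalue $\lambda$, gives $|\lambda|\le s$. Hence $\rho(\mathcal B)\le s<r$. The same argument applies to the Z-tensor $\mathcal A+\mathcal D$, which satisfies (c) with the same $d$.

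(d) or (iii) ⇒ (i): Either condition gives a representation $\mathcal A=r'\mathcal I-\mathcal B'$ with $r'>\rho(\mathcal B')$; in (iii), take $\mathcal D=0$. If $\lambda\in\sigma(\mathcal A)$, then $r'-\lambda\in\sigma(\mathcal B')$, so $\operatorname{Re}\lambda\ge r'-\rho(\mathcal B')>0$.

(i) ⇒ (ii) ⇒ (N): A nonzero solution in (ii) would put $-\varepsilon$ in $\sigma(\mathcal A)$. Condition (N) is (ii) restricted to $x\ge0$.

(c) ⇒ (e): For nonzero $x\ge0$, Proposition 2.1 gives an index with $x_i>0$ and $F_i(x)\ge(r-s)x_i^{m-1}>0$.

(e) ⇒ (f): Let $q\ge0$. Zero is a solution. Any solution $x$ has $x_iF_i(x)=-x_iq_i\le0$ for all $i$, so $x=0$.

(f) ⇒ (N): If $t\ge0$, $x\ge0$ and $F(x)+tx^{[m-1]}=0$, then $x$ solves TCP$(\mathcal A,q)$ with $q=tx^{[m-1]}\ge0$. So $x=0$.

(N) ⇒ (c): This is Theorem 3.2. $\square$

**Remarks.** Since (c) does not mention $r$ or $\mathcal B$, condition (d) holds for one representation exactly when it holds for all. It therefore says precisely that $\mathcal A$ is a strong M-tensor.

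No spectral theory is hidden in the existence of $\rho(\mathcal B)$ and $\mu(\mathcal A)$. The eigenpairs of $\mathcal B$ with $\|z\|_\infty=1$ form a closed bounded set, so $\sigma(\mathcal B)$ is compact. It is nonempty by Theorem 3.2, because the Z-tensor $-\mathcal B$ is not an S-tensor and so violates (N). Finally, $\sigma(\mathcal A)=r-\sigma(\mathcal B)$.

Several of the individual equivalences predate [7]. See [4] for (c) ⇔ (d), [16] for the spectral conditions, and [13] for (e) ⇔ (f). Our one-line proofs of (d) ⇒ (i) ⇒ (ii) and (e) ⇒ (f) are the usual ones, also given in [7].

## 5. Some consequences

**The Perron–Frobenius theorem.** The following result of Yang and Yang [15, Theorem 2.3] is an input to the proof in [7]. Here it is a consequence.

**Corollary 5.1.** *If $\mathcal B$ is nonnegative, then $\mathcal Bx^{m-1}=\rho(\mathcal B)x^{[m-1]}$ for some nonzero $x\ge0$.*

*Proof.* The tensor $\rho(\mathcal B)\mathcal I-\mathcal B$ violates (d), hence also (N). So $\mathcal Bx^{m-1}=(\rho(\mathcal B)+t)x^{[m-1]}$ for some $t\ge0$ and some nonzero $x\ge0$. The definition of $\rho(\mathcal B)$ forces $t=0$. $\square$

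**The P-property.** Next we recover [7, Theorem 5.3], whose forward implication is due to Ding, Luo and Qi [3].

**Corollary 5.2.** *A Z-tensor is a strong M-tensor if and only if $\max_ix_i^{m-1}F_i(x)>0$ for every nonzero $x\in\mathbb R^n$. For even $m$, the factor $x_i^{m-1}$ may be replaced by $x_i$.*

*Proof.* A strong M-tensor satisfies (c), and the index from Proposition 2.1 has
$$x_i^{m-1}F_i(x)\ge(r-s)|x_i|^{2m-2}>0.$$
Conversely, the stated condition restricted to $x\ge0$ is (e). For even $m$, the numbers $x_i$ and $x_i^{m-1}$ have the same sign. $\square$

**Global uniqueness.** The sufficient condition of [7, Theorem 5.4] reduces to the matrix case through the substitution $x\mapsto x^{[m-1]}$. The same substitution is used for equations in [9, Theorem 2.1].

**Corollary 5.3.** *Let $\mathcal A$ be a strong M-tensor with $a_{i\,i_2\cdots i_m}=0$ unless $i_2=\dots=i_m$. Then TCP$(\mathcal A,q)$ has exactly one solution for each $q\in\mathbb R^n$.*

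*Proof.* A solution exists by (a). We have $F(x)=Mx^{[m-1]}$ for the Z-matrix $M=[a_{ik\cdots k}]$. By (c), $Md^{[m-1]}>0$ for some $d>0$, so $M$ is a strong M-tensor of order two. Let $x$ and $y$ be solutions, and put $z=x^{[m-1]}-y^{[m-1]}$. For every $i$, complementarity gives
$$z_i(Mz)_i=-x_i^{m-1}\big(F_i(y)+q_i\big)-y_i^{m-1}\big(F_i(x)+q_i\big)\le0.$$
Corollary 5.2, applied to $M$, yields $z=0$. As $x,y\ge0$, we get $x=y$. $\square$

**Concluding Remarks.** The proof of Theorem 4.1 rests only on Propositions 2.1 and 3.1 and Theorem 3.2, and it uses no cited result. Its minimizations depend on the sign pattern of a Z-tensor. We therefore do not reprove the statements of [7] that are themselves about degree (Theorems 3.1, 5.1 and 5.2 there); the equivalence theorem no longer needs any of them.

## References

[1] K.C. Chang, K. Pearson, and T. Zhang, *Perron–Frobenius theorem for nonnegative tensors*, Commun. Math. Sci. 6 (2008), 507–520.

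[2] R.W. Cottle and A.F. Veinott, Jr., *Polyhedral sets having a least element*, Math. Programming 3 (1972), 238–249.

[3] W. Ding, Z. Luo, and L. Qi, *P-tensors, P₀-tensors, and tensor complementarity problem*, arXiv:1507.06731.

[4] W. Ding, L. Qi, and Y. Wei, *M-tensors and nonsingular M-tensors*, Linear Algebra Appl. 439 (2013), 3264–3278.

[5] T. Fujimoto, *Nonlinear generalization of the Frobenius theorem*, J. Math. Econom. 6 (1979), 17–21.

[6] S. Gaubert and J. Gunawardena, *The Perron–Frobenius theorem for homogeneous, monotone functions*, Trans. Amer. Math. Soc. 356 (2004), 4931–4950.

[7] M.S. Gowda, Z. Luo, L. Qi, and N. Xiu, *Z-tensors and complementarity problems*, arXiv:1510.07933 (2015, revised December 2016).

[8] C.-H. Guo, *Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector*, arXiv:2210.15171.

[9] D.-H. Li, H.-B. Guan, and X.-Z. Wang, *Finding a nonnegative solution to an M-tensor equation*, arXiv:1811.11343.

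[10] Z. Luo, L. Qi, and N. Xiu, *The sparsest solutions to Z-tensor complementarity problems*, arXiv:1505.00993.

[11] H. Nikaido, *Convex Structures and Economic Theory*, Academic Press, New York, 1968.

[12] Y. Song and L. Qi, *Properties of tensor complementarity problem and some classes of structured tensors*, arXiv:1412.0113.

[13] Y. Song and L. Qi, *Tensor complementarity problem and semi-positive tensors*, J. Optim. Theory Appl. 169 (2016), 1069–1078.

[14] A. Tamir, *Minimality and complementarity properties associated with Z-functions and M-functions*, Math. Programming 7 (1974), 17–31.

[15] Y. Yang and Q. Yang, *Further results for Perron–Frobenius theorem for nonnegative tensors*, SIAM J. Matrix Anal. Appl. 31 (2010), 2517–2530.

[16] L. Zhang, L. Qi, and G. Zhou, *M-tensors and some applications*, SIAM J. Matrix Anal. Appl. 35 (2014), 437–452.
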